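# A sharp homological error bound in the optimality conditions for composed vector problems with nonconvex inner maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weakly efficient solutions of a cone constrained vector problem whose objectives are convex functions composed with inner maps. The inner maps, the constraint map and the ground set need not be convex. For continuous Lagrangians, and under a relative interior constraint qualification, we prove that the conjugate optimality conditions hold up to a sum of $N$ error terms, where $N$ is the dimension of the set of normalized multipliers. The term with index $j$ bounds the lifetime of the $j$-dimensional homology classes in the sublevel sets of the Lagrangians. The estimate is sharp. For convex data all terms vanish, and the theorems of Boţ, Hodrea and Wanka follow. We also treat vector duality and multistage problems with bounded local coupling.

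**MSC:** 90C29, 90C26, 90C46, 49N15, 55N31

**Keywords:** multiobjective optimization • composed functions • conjugate duality • weak efficiency • persistent homology

## 1. Introduction

Conjugate duality describes the solutions of a convex problem through equalities in Young-Fenchel inequalities. Boţ, Hodrea and Wanka [5] obtained such a description for the weakly efficient solutions of a vector problem with objectives $f_i\circ F_i$, a constraint $g(x)\in-K$ and a ground set $X$. Their optimality conditions and strong duality theorem [5, Theorems 3.5 and 3.7] require a relative interior constraint qualification. They also require $X$ to be convex, $g$ and $F_i$ to be cone-convex, and $f_i$ to be convex and cone-increasing.

This theory has been developed further within convex analysis. Sequential conditions without a constraint qualification appear in [4], the composite calculus is studied in [6] and, without cone-convexity, in [22], and a qualification-free calculus is given in [19].

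Two kinds of results for nonconvex problems are closest to ours. The first kind estimates the duality gap of a separable problem by the Shapley-Folkman lemma. It goes back to Aubin and Ekeland [1] and was refined in [3, 21]. The second kind obtains a zero gap from topological hypotheses. These concern the sets of minimizers, as in the work of Eilenberg and Montgomery [10] and Debreu [9], the sublevel sets, as in [14, 17], or a continuous selection of minimizers, as in [7]. Results of the first kind use the linear structure of the decision space, while those of the second kind give no estimate when their hypothesis fails.

Our aim is a quantitative theorem that connects the two. Let $N$ be the dimension of the set of normalized multipliers. Suppose that, for $j<N$, every $j$-dimensional cycle in a sublevel set of a Lagrangian becomes a boundary when the level is raised by $\varepsilon_j$. Under continuity and a constraint qualification, we prove that every weakly efficient solution satisfies the conjugate optimality conditions with total error at most

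$$\varepsilon_0+\varepsilon_1+\dots+\varepsilon_{N-1}.$$

The full statement also allows the increments to depend linearly on the constraint multiplier. The functions $f_i$ and the cone $K$ remain convex, but no monotonicity, closedness or compactness is needed. Convex data have $\varepsilon_j=0$, so the results of [5] are included. The conditions stay exact for nonconvex problems whose increments vanish.

For every choice of $\varepsilon_0,\dots,\varepsilon_{N-1}\ge0$ we construct a problem that attains the bound. For problems posed on a closed upper set in the objective space, the vanishing of these numbers is also necessary for exactness. As an application we treat multistage problems with Lipschitz outer functions and bounded terms that couple neighbouring stages. Without cone constraints, the error is at most linear in $N$ and independent of the number of stages. To our knowledge, the general estimate, its sharpness and this application are new.

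The topological tool, Lemma 2.1, is of a known type. It combines the chain approximations behind [10] with the filtrations of Shchepin and Brodsky [20], whose homological form appears in [2]. A similar accumulation of errors over degrees occurs in the approximate nerve theorem [11]. The case of zero error on a compact set is essentially classical. One feature of [5] does not survive without convexity: the inner maps enter through one joint conjugate, which cannot in general be split (Remark 4.1).

Section 2 collects notation and topological tools. Section 3 contains the optimality conditions and the duality theorems. Section 4 treats convex problems, sharpness and multistage problems.

## 2. Preliminary notions and results

We write $\mathbf 1$ for a vector of ones, $y<y'$ for strict inequality in every entry, and $|\lambda|$ for the sum of the entries of a nonnegative vector. The relative interior of a convex set $C$ is $\operatorname{ri}(C)$. For a convex cone $K$, the dual cone is $K^*$ and the polar cone is $K^\circ=-K^*$.

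For $h:X\to\mathbb R$ with $X\subseteq\mathbb R^n$, let $h_X^*(p)=\sup_{x\in X}\{p^Tx-h(x)\}$. For a proper convex function $f$ and $\lambda\ge0$, put

$$\hat f(\lambda,u)=\sup_{y\in\operatorname{dom}(f)}\{u^Ty-\lambda f(y)\}.$$

Thus $\hat f(\lambda,\lambda\beta)=\lambda f^*(\beta)$ for $\lambda>0$, and $\hat f(0,\cdot)$ is the support function of $\operatorname{dom}(f)$.

We use singular homology with rational coefficients. Cycles are reduced, so the coefficients of a $0$-cycle add up to zero. The *support* of a chain is the union of the images of its simplices, and it is compact.

**Definition 2.1.** Let $A\subseteq B$ be topological spaces and $j\ge0$. We call $A$ *$j$-trivial in $B$* if every $j$-cycle in $A$ is the boundary of a chain in $B$.

For $j=0$ this says that any two points of $A$ are joined by a path in $B$. If $A$ is empty or can be contracted to a point within $B$, then $A$ is $j$-trivial in $B$ for all $j$.

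**Lemma 2.1.** *Let $U$ be homeomorphic to an $\ell$-dimensional simplex and let $X$ be a metric space. Let $V_0\subseteq\dots\subseteq V_\ell$ be open subsets of $U\times X$, with sections $V_j(w)=\{x:(w,x)\in V_j\}$. Suppose that, for all $w\in U$, the set $V_0(w)$ is nonempty and $V_j(w)$ is $j$-trivial in $V_{j+1}(w)$ for $j<\ell$. Then for every continuous $r:X\to U$ there is an $x\in X$ with $x\in V_\ell(r(x))$.*

**Proof.** We may take $U$ to be a simplex. Let $B(w,\delta)$ denote an open ball in $U$. For any chain, the set of those $w$ for which $V_j(w)$ contains its support is open, since the support is compact.

We construct numbers $\delta_0\ge\dots\ge\delta_\ell>0$ and finite sets $\Sigma_j$ of singular $j$-chains with the following property. For every triangulation of $U$ of mesh less than $\delta_j$, with ordered vertices, there is an augmentation preserving chain map $\gamma$ from the simplicial chains of the $j$-skeleton to the singular chains of $X$ such that

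$$\gamma(\sigma)\in\Sigma_{\dim\sigma},\qquad \operatorname{supp}\gamma(\sigma)\subseteq V_{\dim\sigma}(w)\quad\text{whenever }\operatorname{dist}(w,\sigma)<\delta_j.\tag{1}$$

The open sets $\{w:x\in V_0(w)\}$, $x\in X$, cover $U$. A finite subcover and a Lebesgue number give $\Sigma_0$ and $\delta_0$.

Assume that step $j<\ell$ is complete. Let $Z$ be the finite set of cycles that are alternating sums of $j+2$ members of $\Sigma_j$. For $z\in Z$, the set

$$Q_z=\{w\in U:\operatorname{supp}z\subseteq V_j(w')\text{ for all }w'\in B(w,\delta_j/2)\}$$

is compact. For each $w\in Q_z$, the cycle $z$ bounds a chain in $V_{j+1}(w)$, and this chain lies in $V_{j+1}(w')$ for all $w'$ near $w$. By compactness there are a finite set $\Sigma_{j+1}$ and a number $\delta'>0$ such that, for all $z\in Z$ and $w\in Q_z$, some member of $\Sigma_{j+1}$ has boundary $z$ and lies in $V_{j+1}(w')$ for every $w'\in B(w,\delta')$.

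Put $\delta_{j+1}=\min\{\delta_j,\delta'\}/2$. Take a triangulation of mesh less than $\delta_{j+1}$ and the map $\gamma$ on its $j$-skeleton. If $\sigma$ is a $(j+1)$-simplex and $w\in\sigma$, then $z=\gamma(\partial\sigma)$ belongs to $Z$, and $w\in Q_z$ by (1). Let $\gamma(\sigma)$ be the corresponding member of $\Sigma_{j+1}$. This completes the induction.

Fix a triangulation of mesh less than $\delta_\ell$ and its map $\gamma$. If the assertion is false, then (1) gives

$$\operatorname{dist}(r(x),\sigma)\ge\delta_\ell\qquad\text{for all }x\in\operatorname{supp}\gamma(\sigma).\tag{2}$$

For $w\in U$, choose a vertex $a(w)$ at which $w$ has a largest barycentric coordinate. That coordinate is at least $1/(\ell+1)$. By uniform continuity, $a$ maps every set of sufficiently small diameter into the vertex set of one simplex. Applying $a$ to vertices therefore defines a chain map $a_\#$ from small singular chains to oriented simplicial chains.

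Let $\mathrm{Sd}$ be barycentric subdivision. For large $p$, the composition $\chi=a_\#\mathrm{Sd}^p r_\#\gamma$ is an augmentation preserving chain map of the simplicial chain complex into itself. Since $\|a(w)-w\|<\delta_\ell$, relation (2) shows that $\sigma$ has coefficient zero in $\chi(\sigma)$. Hence $\chi$ has trace zero in every degree. But $U$ is contractible, so the alternating sum of these traces is $1$ by the Hopf trace formula [16, Theorem 22.1]. This is a contradiction. □

The following form of the nerve theorem is used only for sharpness.

**Theorem 2.1 (cf. [8]).** *Let $A\subseteq A'$ be metric spaces with finite open covers $(O_l)$ and $(O_l')$, where $O_l\subseteq O_l'$. Suppose that in each cover all nonempty intersections are contractible. Then the homology groups of $A$ and $A'$ are isomorphic to those of the two nerves, by isomorphisms that commute with the maps induced by inclusion.*

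## 3. The composite multiobjective problem

We first introduce the problem and the hypotheses. We then prove a theorem of the alternative, from which the optimality conditions and the duality statements follow.

### 3.1. The general framework

Let $X\subseteq\mathbb R^n$ be a nonempty set and let $K\subseteq\mathbb R^m$ be a convex cone containing $0$, where $m=0$ is allowed. Consider maps $g:X\to\mathbb R^m$ and $F_i:X\to\mathbb R^{n_i}$, and proper convex functions $f_i$ on $\mathbb R^{n_i}$, for $i=1,\dots,k$. With $\varphi_i=f_i\circ F_i$, our problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \varphi(x)=(\varphi_1(x),\dots,\varphi_k(x))^T,\qquad \mathcal A=\{x\in X:g(x)\in-K\}.$$

As in [5], we assume that $\mathcal A$ is nonempty and that $\varphi$ is finite on it.

**Definition 3.1.** A point $\bar x\in\mathcal A$ is *weakly efficient* if no $x\in\mathcal A$ satisfies $\varphi(x)<\varphi(\bar x)$.

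The *multipliers* are the elements $w=(\lambda,q,u_1,\dots,u_k)$ of the convex cone

$$\mathcal M=\{w:\lambda\in\mathbb R^k_+,\ q\in K^*,\ \hat f_i(\lambda_i,u_i)<+\infty\text{ for all }i\}.$$

Let $\mathcal W$ be its closure. Each set $\operatorname{dom}(f_i^*)$ is nonempty. Hence the multipliers with $\lambda>0$ are dense in $\mathcal W$, and they have $u_i=\lambda_i\beta_i$ with $\beta_i\in\operatorname{dom}(f_i^*)$. It follows that $\mathcal W$ is not a linear subspace and has dimension $N+1$, where

$$N=k-1+\dim K^*+\sum_{i=1}^k\dim\operatorname{dom}(f_i^*).$$

We assume throughout that the *Lagrangians*

$$L_w=q^Tg+\sum_{i=1}^k u_i^TF_i,\qquad w\in\mathcal W,$$

are continuous on $X$. By linearity in $w$, they are then jointly continuous in $(w,x)$. We abbreviate $\{x\in X:L_w(x)<c\}$ to $[L_w<c]$.

Fix numbers $\varepsilon_j\ge0$ and vectors $d_j\in K$ for $j=0,\dots,N-1$, and put

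$$b_j(w)=\varepsilon_j|\lambda|+q^Td_j\ge0,\qquad \varepsilon=\sum_{j<N}\varepsilon_j,\qquad d=\sum_{j<N}d_j.$$

Our substitute for convexity is the following condition.

**(H)** For all $w\in\mathcal W\setminus\{0\}$, $c\in\mathbb R$ and $j<N$, the set $[L_w<c]$ is $j$-trivial in $[L_w<c+b_j(w)]$.

On a compact set, one level in each degree suffices. In that case let $c_j(w)=\min_XL_w+\sum_{l<j}b_l(w)$, and consider the weaker condition:

**(H′)** The set $X$ is compact. For all $w\in\mathcal W\setminus\{0\}$, $j<N$ and $\eta>0$, there is $\eta'\in(0,\eta]$ such that $[L_w<c_j(w)+\eta']$ is $j$-trivial in $[L_w<c_{j+1}(w)+\eta]$.

We speak of *zero increments* when all $\varepsilon_j$ and $d_j$ vanish. The constraint qualification is

$$(CQ)\qquad 0\in\operatorname{ri}(\Delta),$$

where

$$\Delta=\operatorname{conv}\{(g(x)+d,F_1(x),\dots,F_k(x)):x\in X\}+\Big(K\times\prod_{i=1}^k(-\operatorname{dom}(f_i))\Big).$$

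It holds, for example, if all $f_i$ are finite and $g(x')+d\in-\operatorname{int}(K)$ for some $x'\in X$.

**Remark 3.1.** The number $b_0(w)$ bounds the height of the passes between the components of a sublevel set. In general, $b_j(w)$ bounds the lifetime of the reduced homology classes of degree $j$. Both conditions are invariant under homeomorphic changes of the decision variable. Here are two nonconvex situations with zero increments.

(a) Let $X$ be a compact smooth manifold without boundary. Suppose each $L_w$, $w\ne0$, is a uniform limit of Morse functions with one local minimum and no critical points of index $1,\dots,N-1$. A cycle in $[L_w<c]$ lies in a regular sublevel set of such a function that is contained in $[L_w<c]$. This sublevel set has the homotopy type of a cell complex with one vertex and no cells of dimension $1,\dots,N-1$ [15]. Thus (H) holds.

(b) Let $X$ be a compact polyhedron, and suppose each $L_w$, $w\neq0$, has a contractible set of minimizers. Every neighbourhood of that set contains a smaller one that contracts within it [13]. Thus (H′) holds. This is the kind of hypothesis used in [9].

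### 3.2. Optimality conditions for weak efficiency

For $w\in\mathcal M$, the scalar dual objective is

$$\Theta(w)=-\sum_{i=1}^k\hat f_i(\lambda_i,u_i)-(L_w)_X^*(0).$$

For $x\in\mathcal A$ we define the *residual* $\rho(x,w)=\lambda^T\varphi(x)-\Theta(w)$. It can be written as

$$\rho(x,w)=\sum_{i=1}^k\big[\lambda_i\varphi_i(x)+\hat f_i(\lambda_i,u_i)-u_i^TF_i(x)\big]+\big[L_w(x)+(L_w)^*_X(0)\big]+\big[-q^Tg(x)\big].\tag{3}$$

Every bracket is nonnegative. So $\rho$ is the total error in the Young-Fenchel equalities and in complementary slackness.

**Theorem 3.1.** *Assume (CQ) and either (H) or (H′). Let $v\in\mathbb R^k$ be such that no $x\in\mathcal A$ satisfies $\varphi(x)<v$. Then there is $w\in\mathcal M$ with $|\lambda|=1$ and*

$$\lambda^Tv\le\Theta(w)+\varepsilon+q^Td.$$

**Proof.** Put $G(x)=(0,g(x),F_1(x),\dots,F_k(x))$ and $z=(\varepsilon\mathbf 1,d,0,\dots,0)$, where the first block lies in $\mathbb R^k$. For $w\in\mathcal W$ we have $w^TG=L_w$ and $w^Tz=\sum_{j<N}b_j(w)\ge0$. Consider the nonempty convex sets $Y=\operatorname{conv}G(X)+z$ and

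$$C=\{(\tau,y_0,y_1,\dots,y_k):y_0\in-K,\ f_i(y_i)+\tau_i<v_i\text{ for all }i\}.$$

By assumption, $G(X)\cap C=\emptyset$. The support function of $C$ equals $\lambda^Tv+\sum_i\hat f_i(\lambda_i,u_i)$ on $\mathcal M$ and $+\infty$ elsewhere. Hence $R=\mathcal W^\circ$ is the recession cone of the closure of $C$, and

$$\operatorname{ri}(C)+R\subseteq\operatorname{ri}(C)\tag{4}$$

by [18, Corollaries 14.2.1 and 8.3.1]. We claim that $\operatorname{ri}(Y)\cap\operatorname{ri}(C)=\emptyset$. Suppose otherwise.

*Step 1: a ball of multipliers.* The cone $R$ is parallel to the affine hull of $C$. Subtracting a small element of $\operatorname{ri}(R)$ from a point of $\operatorname{ri}(Y)\cap\operatorname{ri}(C)$ gives a point

$$\tilde y\in\operatorname{ri}(C)\cap\operatorname{ri}(Y-R).$$

Let $E$ be the space of all $w$ for which $y\mapsto w^Ty$ is constant on $Y-R$. Its elements are orthogonal to $R$, so $E\subseteq\mathcal W$. Therefore $\mathcal W=E+\mathcal W'$ with $\mathcal W'=\mathcal W\cap E^\perp$. For $w\in E$, both $w$ and $-w$ lie in $\mathcal W$, so $w^Tz=0$. Consequently

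$$w^T(G(x)-\tilde y)=0\qquad(w\in E,\ x\in X).\tag{5}$$

Let $U$ be the set of unit vectors in $\mathcal W'$. This cone is not a subspace, so it is the direct sum of a subspace and a nonzero pointed closed convex cone. Thus $U$ is homeomorphic to the join of a possibly empty sphere and a nonempty compact convex set. It is therefore homeomorphic to a simplex of some dimension $\ell\le N$.

Each $w\in U$ is nonconstant on $Y-R$ and nonpositive on $R$. Since $\tilde y\in\operatorname{ri}(Y-R)$, we obtain

$$\inf_XL_w<w^T(\tilde y-z)\qquad(w\in U).\tag{6}$$

*Step 2: the filtration.* We construct sets $V_j$ that satisfy the hypotheses of Lemma 2.1 and

$$V_\ell(w)\subseteq[L_w<w^T\tilde y]\qquad(w\in U).\tag{7}$$

Under (H), by (6), we can take

$$V_j(w)=\Big[L_w<w^T(\tilde y-z)+\sum_{l<j}b_l(w)\Big].$$

Under (H′), the functions $L_w-c_j(w)$ depend continuously on $w$ in the supremum norm. Given $\eta>0$ and $w_0\in U$, let $\eta'$ be supplied by (H′) for $w_0$ and $\eta/2$. Then $\eta'/2$ works for $\eta$ at every $w$ near $w_0$. By compactness, $\eta'$ can be chosen independently of $w\in U$. Start with

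$$\eta_\ell=\min_{w\in U}\big\{w^T(\tilde y-z)-\min_XL_w\big\}>0,$$

and choose $\eta_{\ell-1}\ge\dots\ge\eta_0>0$ successively in this uniform way. The sets $V_j(w)=[L_w<c_j(w)+\eta_j]$ have the required properties.

*Step 3: the contradiction.* Let $\pi(x)$ be the Euclidean projection of $G(x)-\tilde y$ onto $\mathcal W'$. It depends only on the component of $G(x)$ in the span of $\mathcal W'$, so $\pi$ is continuous.

If $\pi(x)=0$, then $w^T(G(x)-\tilde y)\le0$ for all $w\in\mathcal W'$, and by (5) for all $w\in\mathcal W$. Then $G(x)\in\tilde y+R\subseteq C$ by (4), which is impossible. Hence $r=\pi/\|\pi\|$ maps $X$ continuously into $U$, and

$$r(x)^T(G(x)-\tilde y)=\|\pi(x)\|>0\qquad(x\in X).$$

By (7), no $x$ belongs to $V_\ell(r(x))$. This contradicts Lemma 2.1 and proves the claim.

*Step 4: separation.* By [18, Theorem 11.3], there is a vector $w$ whose linear functional is nonnegative and not identically zero on $Y-C$. It is bounded above on $C$, so $w\in\mathcal M$, and

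$$\lambda^Tv+\sum_{i=1}^k\hat f_i(\lambda_i,u_i)\le\inf_XL_w+\varepsilon|\lambda|+q^Td.$$

Deleting the first block of $Y-C$ gives $\Delta$. If $\lambda=0$, then $(q,u_1,\dots,u_k)$ is nonnegative and not identically zero on $\Delta$, contrary to (CQ). Dividing by $|\lambda|$ finishes the proof. □

We can now state the main result.

**Theorem 3.2.**

*(a) Assume (CQ) and either (H) or (H′). For every weakly efficient solution $\bar x$ of $(P)$ there is $w\in\mathcal M$ with $|\lambda|=1$ such that*

$$\rho(\bar x,w)\le\sum_{j=0}^{N-1}\big(\varepsilon_j+q^Td_j\big).\tag{8}$$

*(b) Let $\bar x\in\mathcal A$ and $w\in\mathcal M$ with $|\lambda|=1$ and $\rho(\bar x,w)<+\infty$. Then no $x\in\mathcal A$ satisfies $\varphi(x)<\varphi(\bar x)-\rho(\bar x,w)\mathbf 1$.*

**Proof.** For (a), apply Theorem 3.1 with $v=\varphi(\bar x)$. For (b), relation (3) gives

$$\lambda^T\varphi(x)\ge\Theta(w)=\lambda^T\varphi(\bar x)-\rho(\bar x,w)\qquad(x\in\mathcal A).\qquad\square$$

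With zero increments we obtain an exact characterization in terms of the ordinary conjugates $f_i^*$. Write $I_\lambda=\{i:\lambda_i>0\}$.

**Theorem 3.3.** *Assume (CQ) and either (H) or (H′), with zero increments. A point $\bar x\in\mathcal A$ is weakly efficient if and only if there are $\lambda\in\mathbb R^k_+\setminus\{0\}$, $q\in K^*$ and $\beta_i\in\operatorname{dom}(f_i^*)$, $i\in I_\lambda$, such that, with $L=q^Tg+\sum_{i\in I_\lambda}\lambda_i\beta_i^TF_i$,*

*(i) $f_i(F_i(\bar x))+f_i^*(\beta_i)-\beta_i^TF_i(\bar x)=0$ for $i\in I_\lambda$;*

*(ii) $L(\bar x)+L_X^*(0)=0$;*

*(iii) $q^Tg(\bar x)=0$.*

**Proof.** Sufficiency follows from Theorem 3.2(b) after normalization.

For necessity, choose a minimal nonempty index set $I$ such that $\bar x$ is weakly efficient on $\mathcal A$ for the objectives $\varphi_i$, $i\in I$. The multipliers of this subproblem, extended by zeros, are multipliers of $(P)$, so it inherits (H) or (H′). It inherits (CQ) because linear maps commute with relative interiors.

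Theorem 3.2(a) gives a normalized multiplier of the subproblem with residual zero. Thus $\bar x$ minimizes $\sum_{i\in I}\lambda_i\varphi_i$ on $\mathcal A$, and the minimality of $I$ forces $\lambda_i>0$ for all $i\in I$. Put $\beta_i=u_i/\lambda_i$ for $i\in I$ and $\lambda_i=0$ otherwise. All brackets in (3) vanish for the subproblem, which gives (i)–(iii). □

### 3.3. The vector dual of (P)

We attach to $(P)$ the problem

$$(D)\qquad\operatorname*{v-max}_{(w,t)\in\mathcal B}\ h(w,t)=\Theta(w)\mathbf 1+t,$$

where

$$\mathcal B=\{(w,t)\in\mathcal M\times\mathbb R^k:|\lambda|=1,\ \lambda^Tt=0,\ \Theta(w)>-\infty\}.$$

A point of $\mathcal B$ is *weakly efficient* if no point of $\mathcal B$ has a value that is strictly larger in every entry.

**Theorem 3.4 (Weak Vector Duality).** *The inequality $\varphi(x)<h(w,t)$ fails for all $x\in\mathcal A$ and $(w,t)\in\mathcal B$.*

**Proof.** By (3), $\lambda^Th(w,t)=\Theta(w)\le\lambda^T\varphi(x)$. □

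**Theorem 3.5 (Strong and Converse Vector Duality).** *Assume (CQ) and either (H) or (H′).*

*(a) For every weakly efficient solution $\bar x$ of $(P)$ there is $(w,t)\in\mathcal B$ with*

$$h(w,t)=\varphi(\bar x)-\rho\mathbf 1,\qquad0\le\rho\le\varepsilon+q^Td.$$

*With zero increments, the two values coincide and $(w,t)$ is weakly efficient for $(D)$.*

*(b) Suppose $d=0$, and let $\bar h$ be the value of a weakly efficient solution of $(D)$. For every $\eta>0$ there is $x\in\mathcal A$ with $\varphi(x)<\bar h+(\varepsilon+\eta)\mathbf 1$.*

**Proof.** For (a), take $w$ from Theorem 3.2(a) and put $t=\varphi(\bar x)-(\lambda^T\varphi(\bar x))\mathbf 1$. The last assertion follows from Theorem 3.4.

If (b) fails, apply Theorem 3.1 to $v=\bar h+(\varepsilon+\eta)\mathbf 1$ and put $t=v-(\lambda^Tv)\mathbf 1$. Then $h(w,t)\ge v-\varepsilon\mathbf 1>\bar h$, a contradiction. □

## 4. Special cases

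We first recover the convex theory. We then prove sharpness and necessity for ordinary multiobjective problems, and finally turn to multistage problems.

### 4.1. Composed convex functions

Adopt the hypotheses of [5]. The set $X$ is convex and $g$ is $K$-convex on $\mathbb R^n$. For convex cones $K_i\ni0$, the map $F_i$ is $K_i$-convex on $\mathbb R^n$ and $f_i$ is $K_i$-increasing. Moreover, some $x'\in\operatorname{ri}(X)$ satisfies

$$g(x')\in-\operatorname{ri}(K),\qquad F_i(x')\in\operatorname{ri}(\operatorname{dom}(f_i))-\operatorname{ri}(K_i)\quad\text{for all }i.\tag{9}$$

By [5, Lemma 2.1], $\operatorname{dom}(f_i^*)\subseteq K_i^*$. Hence every $L_w$, $w\in\mathcal W$, is finite and convex on $\mathbb R^n$. It is continuous and has convex sublevel sets, so (H) holds with zero increments.

To check (CQ), consider the convex set

$$S=\{(x,y_0,\dots,y_k):x\in X,\ y_0\in g(x)+K,\ y_i\in F_i(x)+K_i\text{ for }i\ge1\}.$$

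By [18, Theorem 6.8], its relative interior is obtained by replacing $X$, $K$ and the $K_i$ by their relative interiors. Since $\operatorname{dom}(f_i)-K_i=\operatorname{dom}(f_i)$, the set $\Delta$ is the image of $S\times\prod_i\operatorname{dom}(f_i)$ under the linear map

$$(x,y,y')\mapsto(y_0,y_1-y_1',\dots,y_k-y_k').$$

So (9) gives $0\in\operatorname{ri}(\Delta)$, and Theorem 3.3 applies. By the exact formula for the conjugate of a sum [18, Theorem 16.4], there are vectors $p_i$ with

$$L_X^*(0)=\sum_{i\in I_\lambda}\lambda_i(\beta_i^TF_i)^*(p_i)+(q^Tg)_X^*\Big(-\sum_{i\in I_\lambda}\lambda_ip_i\Big).$$

Condition (ii) then splits into the Young-Fenchel equalities for the functions $\beta_i^TF_i$ and for $q^Tg$ on $X$. This is [5, Theorem 3.5], from which [5, Theorem 3.7] follows by the explicit choice of dual variables made there.

**Remark 4.1.** The splitting requires convexity. Take $X=\mathbb R$, $k=1$, $f_1(y)=y$, $F_1(x)=x^3$, $g(x)=-x^3$ and $K=\mathbb R_+$. Then (CQ) and (H) hold with zero increments, and $\lambda=q=1$ certifies the solution $\bar x=0$. However, $F_1^*\equiv+\infty$.

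### 4.2. The ordinary multiobjective optimization problem

Let $m=0$, $n_i=1$ and $f_i(y)=y$. Then $N=k-1$, (CQ) holds automatically, and a multiplier is determined by $\lambda$. The residual is

$$\rho(\bar x,\lambda)=\lambda^T\varphi(\bar x)-\inf_X\lambda^T\varphi.$$

**Theorem 4.1.** *Let $k\ge2$ and $\varepsilon_0,\dots,\varepsilon_{k-2}\ge0$. There is a problem of this type, with continuous objectives on a compact polyhedron, which satisfies (H) with these numbers and has a weakly efficient solution $\bar x$ with*

$$\min_{\lambda\ge0,\ |\lambda|=1}\rho(\bar x,\lambda)=\varepsilon_0+\dots+\varepsilon_{k-2}.$$

**Proof.** Let $s:[0,N]\to\mathbb R$ interpolate linearly between the values $s(j)=\sum_{l<j}\varepsilon_l$. It is nondecreasing, with $s(0)=0$ and $s(N)=\varepsilon$. Define

$$X=\{(y,\tau)\in\mathbb R^k_+\times[0,N]:|y|=1,\ y\text{ has at most }\tau+1\text{ nonzero entries}\},$$

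$$\varphi_i(y,\tau)=s(\tau)+\varepsilon(1-ky_i).$$

The point $\bar x=(\mathbf 1/k,N)$ has value $\varepsilon\mathbf 1$. If a point of $X$ has $y_i=0$, then $\varphi_i\ge\varepsilon$ there. If all its entries $y_i$ are positive, then $\tau=N$ and some $y_i\le1/k$, so again $\varphi_i\ge\varepsilon$. Thus $\bar x$ is weakly efficient.

Let $|\lambda|=1$. Take $\tau=0$ and let $y$ be the unit vector corresponding to a largest entry of $\lambda$. At this point $\lambda^T\varphi\le0$, so $\rho(\bar x,\lambda)\ge\varepsilon$. By Theorem 3.2, it remains to verify (H).

Write $\lambda^T\varphi(y,\tau)=s(\tau)+a^Ty$, where $a_l=\varepsilon(1-k\lambda_l)$. The set $A_c=[\lambda^T\varphi<c]$ is covered by the open subsets

$$O_l(c)=\{(y,\tau)\in A_c:y_l>0,\ s(\tau)+a_l<c\},\qquad l=1,\dots,k,$$

which increase with $c$. Let $\sigma\subseteq\{1,\dots,k\}$ be nonempty, and regard it as a face of the standard simplex with barycentre $y^\sigma$. Moving $y$ linearly to $y^\sigma$, with $\tau$ fixed, does not enlarge the support of any point of $\bigcap_{l\in\sigma}O_l(c)$. This motion is a deformation retraction of the intersection onto

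$$\{y^\sigma\}\times\{\tau\in[\dim\sigma,N]:s(\tau)+\max_{l\in\sigma}a_l<c\},$$

which is empty or an interval. So Theorem 2.1 applies, and the nerve is

$$\mathcal K_c=\{\sigma:s(\dim\sigma)+\max_{l\in\sigma}a_l<c\}.$$

Choose $l_0$ with $a_{l_0}$ minimal. If $\sigma\in\mathcal K_c$ has dimension $j<N$, then $\sigma\cup\{l_0\}\in\mathcal K_{c+\varepsilon_j}$. Every $j$-cycle of $\mathcal K_c$ is therefore the boundary in $\mathcal K_{c+\varepsilon_j}$ of its cone with apex $l_0$. This proves (H). □

In particular, no coefficient of an $\varepsilon_j$ in (8) can be lowered. Taking only one $\varepsilon_j$ positive shows that no degree can be omitted from the hypothesis of Theorem 3.3.

In the objective space, (H) is also necessary.

**Theorem 4.2.** *Let $X$ be a nonempty closed proper subset of $\mathbb R^k$ with $X+\mathbb R^k_+=X$, and let $\varphi(x)=x$. Suppose that $\delta\ge0$ and that every weakly efficient solution has a normalized multiplier with residual at most $\delta$. Then (H) holds with $\varepsilon_j=\delta$ for all $j$. Consequently, all weakly efficient solutions have a normalized multiplier with residual zero if and only if (H) holds with zero increments.*

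**Proof.** Let $y\in\operatorname{conv}X$. There is a least real $t$ with $y+t\mathbf 1\in X$, and this point is weakly efficient. Its residual is at least $t$ for every normalized $\lambda$. Hence $t\le\delta$, and therefore $\operatorname{conv}X+\delta\mathbf 1\subseteq X$.

Now let $A=[\lambda^T\varphi<c]$ be nonempty, with $|\lambda|=1$. Translate $A$ continuously by $\delta\mathbf 1$, and then contract it within the convex set $\operatorname{conv}A+\delta\mathbf 1$. The whole homotopy stays in $[\lambda^T\varphi<c+\delta]$, which proves (H). The last assertion follows from the case $\delta=0$ and Theorem 3.2. □

### 4.3. Multistage problems

Let $X=X_1\times\dots\times X_T$, where each $X_t$ is a nonempty compact subset of a Euclidean space.

The separable case illustrates the method. Suppose that the $X_t$ are convex, $g$ is affine, $f_i(y)=y$ and $F_i(x)=\sum_tF_{it}(x_t)$. Assume that each $F_{it}$ is continuous and satisfies the two-point convexity inequality up to an additive error $\delta$. Given $w$, move the blocks one at a time along segments to those of a minimizer of $L_w$. Completed blocks do not increase $L_w$, and the moving block adds at most $\delta|\lambda|$. Thus (H) holds with $\varepsilon_j=\delta$ and $d_j=0$. Under (CQ), the bound (8) is at most $(k-1+m)\delta$, an estimate of the type known from [1, 3, 21].

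The same idea allows the stages to be coupled and the sets $X_t$ to be disconnected or finite. A related exchange of pieces of solutions is used for multi-budgeted matchings in [12]. We make the following assumptions.

- The cone $K$ is $\mathbb R^m_+$. Each $f_i$ is finite, convex and $1$-Lipschitz for some norm on $\mathbb R^{n_i}$.
- The maps $F_i=\sum_\alpha F_{i\alpha}$ and $g=\sum_\alpha g_\alpha$ are finite sums of continuous maps. The terms with index $\alpha$ depend only on the blocks in a nonempty interval $J_\alpha\subseteq\{1,\dots,T\}$, and each stage belongs to at most $\nu$ of the intervals $J_\alpha$.
- The range of each $F_{i\alpha}$, and that of each entry of $g_\alpha$, has diameter at most $1$.
- If $m>0$, some $x'\in X$ satisfies $g(x')<-4\nu N\mathbf 1$.

**Theorem 4.3.** *Under these assumptions, every weakly efficient solution $\bar x$ has a multiplier $w\in\mathcal M$ with $|\lambda|=1$ and*

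$$\rho(\bar x,w)\le4\nu N(1+|q|).$$

*For $m=0$ the bound is $4\nu N$, whatever the number of stages.*

**Proof.** Replace $X_t$ by the compact contractible cone

$$\tilde X_t=\{((1-\theta_t)x_t,\theta_t):x_t\in X_t,\ 0\le\theta_t\le1\},$$

and let $\tilde X=\prod_t\tilde X_t$. Identify $X$ with the part where all $\theta_t=0$. Fix $x^0\in X$, and put $\theta_\alpha=\max_{t\in J_\alpha}\theta_t$ and $\Pi=\sum_\alpha\theta_\alpha$. The maps

$$\tilde F_i=\sum_\alpha\big((1-\theta_\alpha)F_{i\alpha}(x)+\theta_\alpha F_{i\alpha}(x^0)\big),$$

$$\tilde g=\sum_\alpha\big((1-\theta_\alpha)g_\alpha(x)+\theta_\alpha g_\alpha(x^0)\big)+\Pi\mathbf 1$$

do not depend on $x_t$ when $\theta_t=1$. They are therefore well defined and continuous on $\tilde X$.

Consider the problem on $\tilde X$ with inner maps $(\tilde F_i,\Pi)$, outer functions $(y,s)\mapsto f_i(y)+s$, and constraint map $\tilde g$. The multiplier of the added coordinate must equal $\lambda_i$, so the multiplier cone and $N$ can be identified with those of $(P)$. For every representative $x$ of a point of $\tilde X$,

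$$f_i(\tilde F_i)+\Pi\ge\varphi_i(x),\qquad\tilde g\ge g(x).$$

Hence $\bar x$ is weakly efficient for the extended problem.

Fix $w\in\mathcal W$ and put $\omega=|\lambda|+|q|$. The dual norm of $u_i$ is at most $\lambda_i$. Thus the extended Lagrangian $\tilde L_w$ is a sum of terms indexed by $\alpha$, each of oscillation at most $2\omega$ and depending only on the blocks in $J_\alpha$.

Let $\xi^*$ minimize $\tilde L_w$. Contract the factors of $\tilde X$ to the blocks of $\xi^*$, in the order $t=1,\dots,T$. During stage $t$, an initial point $\xi$ has moved to a point $\zeta$ that agrees with $\xi^*$ before $t$ and with $\xi$ after $t$. Let $\zeta'$ agree with $\xi$ before $t$ and with $\xi^*$ from $t$ on. Every term with $t\notin J_\alpha$ contributes equally to $\tilde L_w(\zeta)+\tilde L_w(\zeta')$ and to $\tilde L_w(\xi)+\tilde L_w(\xi^*)$. At most $\nu$ terms remain, so

$$\tilde L_w(\zeta)+\tilde L_w(\zeta')\le\tilde L_w(\xi)+\tilde L_w(\xi^*)+4\nu\omega.$$

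Since $\xi^*$ is a minimizer, $\tilde L_w(\zeta)\le\tilde L_w(\xi)+4\nu\omega$. Hence (H) holds with $\varepsilon_j=4\nu$ and $d_j=4\nu\mathbf 1$. The finiteness of the $f_i$ and the last assumption give (CQ).

Apply Theorem 3.2 to the extended problem. Restricting $\tilde L_w$ to $X$ cannot lower its infimum, so it cannot increase the residual. □

**Remark 4.2.** The linear order in $N$ is optimal. Let $X=\{0,1\}^T$ with $T=2p^2$, and divide the stages into consecutive groups $S_1,\dots,S_p$ of length $2p$. With $m=0$ and identity outer functions, take the $k=2p$ objectives

$$\varphi_{l,\pm}(x)=\sum_{t<T}|x_{t+1}-x_t|\ \pm\sum_{t\in S_l}\Big(x_t-\frac12\Big).$$

The assumptions hold with $\nu=3$. At every point some objective is at least $p$, because either $x$ is constant on a group or it has at least $p$ jumps. A point that jumps exactly at the middle of each group has value $p\mathbf 1$, so it is weakly efficient. Since $\varphi(0)+\varphi(\mathbf 1)=0$, its residual is at least $p=(N+1)/2$ for every normalized multiplier.

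## 5. Conclusions

For composed vector problems with convex outer functions, continuous Lagrangians and a relative interior constraint qualification, we bounded the error in the conjugate optimality conditions by the sum of the homological lifetimes in degrees below $N$. The same bound holds for the gap between a weakly efficient value and a suitable value of the vector dual. The estimate is sharp, and it contains the convex theorems of [5] as a case with zero error. For multistage problems with Lipschitz outer functions, bounded local coupling and no cone constraints, it gives an error of optimal order in $N$ that does not grow with the number of stages.
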